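# Optimal Regret for Bandits with Approximately Pareto Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic multi-armed bandit problem with Pareto rewards, an arm with a small gap $\Delta$ costs regret of order $\Delta^{-1}\log T$ even when the variance is infinite, and Thompson sampling attains the optimal constant. We determine how much of this guarantee survives when the tails are Pareto only up to a relative error $\eta(u)$ at tail probability $u$. We first prove that every positive tolerance $\eta$, however fast it decays, forces a larger regret on the exactly Pareto instances themselves. As $\Delta\to0$, the loss factor is unbounded for shape $\alpha\le2$ and tends to $(\alpha-1)^2/(\alpha(\alpha-2))$ for $\alpha>2$. We then give an explicit policy that matches this bound for every $\eta$, with the exact small-gap constant for $\alpha\ge2$ and up to a constant factor for $\alpha<2$. The same policy attains the minimax regret up to a constant factor without knowing the shapes, the scales or the horizon. For second-order Pareto tails with $\eta(u)=Lu^\beta$ and $\alpha<2$, the minimax regret is of order $K^\rho T^{1-\rho}$, where $\rho=(1+\beta-1/\alpha)/(1+2\beta)$.

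## 1 Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly chooses one of $K$ arms and sees a reward from the chosen arm only. To keep the regret small, it must play each suboptimal arm just often enough to rule out that this arm is the best. The number of plays needed depends on which reward distributions the agent regards as possible (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

This dependence is strong for heavy tails. If only a moment of order $\gamma\in(1,2]$ is bounded, an arm with gap $\Delta$ costs regret of order $\Delta^{-1/(\gamma-1)}\log T$ (Bubeck et al., 2013), and Agrawal et al. (2021) gave an asymptotically optimal policy. Lee et al. (2023) instead considered Pareto rewards with unknown scale $\kappa$ and shape $\alpha$. They computed the asymptotic lower bound and showed that Thompson sampling attains it with suitable priors or with a truncation procedure. Their bound is of order $\Delta^{-1}\log T$ for every $\alpha>1$.

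The improvement comes from extrapolation: in the Pareto model, typical rewards determine the part of the tail that has not been observed. Most power-law distributions, such as the Fréchet and Lomax distributions, are Pareto only asymptotically. It is therefore natural to ask whether the guarantee of Lee et al. (2023) extends to tails that approach a Pareto tail sufficiently fast.

We show that no rate of approach is sufficient, and we find the regret that replaces it. The answer is governed by the variance of the reward clipped at one quantile, namely the quantile at which the tolerated model error equals the sampling error. Our contributions are the following.

- We prove a problem-dependent lower bound for every tolerance. It applies to exactly Pareto arms, so it is the price of allowing for model error even when none is present.
- We construct an anytime policy that matches this bound. For $\alpha\ge2$, the constants agree in the small-gap limit.
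- We determine the minimax regret up to a constant factor for every tolerance, and show that the same policy attains it.

Section 2 defines the model and Section 3 describes the policy. Section 4 states the results. Section 5 derives them from four lemmas, which are proved in the appendices.

## 2 Preliminaries

This section introduces the approximately Pareto model and the quantity that determines its regret.

### 2.1 Notations

Arm $a\in[K]$ yields i.i.d. rewards $X_{a,1},X_{a,2},\dots$ from a distribution $G_a$ on $[0,\infty)$ with mean $\mu_a$. Arm 1 is optimal, not necessarily uniquely, and $\Delta_a=\mu_1-\mu_a$. Let $j(t)$ be the arm played in round $t$ and let $N_a(t)$ count the plays of arm $a$ before round $t$. The regret is $\mathrm{Reg}(T)=\sum_a\Delta_aN_a(T+1)$. We write $\bar G(x)=\mathbb P[X>x]$, $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

The Pareto distribution $\mathrm{Pa}(\kappa,\alpha)$ has tail probability $u\in(0,1]$ at the point
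$$x_u=\kappa u^{-1/\alpha}.$$
A *tolerance* is a continuous nondecreasing function $\eta:(0,1]\to(0,\infty)$ with $\eta(0+)=0$. The model $\mathcal H_\eta$ consists of all $G$ for which there are a scale $\kappa>0$ and a shape $\alpha>1$ such that
$$|\bar G(x_u)-u|\le u\,\eta(u)\qquad\text{for all }u\in(0,1].\tag{1}$$
The agent knows $\eta$ and nothing else. We write $\mathcal H_\eta(\kappa_0,\alpha_0)$ for the members with $\kappa\le\kappa_0$ and $\alpha\ge\alpha_0$, where $\alpha_0>1$. The choice $\eta(u)=Lu^\beta$ gives the usual second-order Pareto condition.

For $X\sim G$, let $w(y)=\mathbb E[X\wedge y]$ and $V(y)=\mathrm{Var}(X\wedge y)$. The mean removed by clipping at $x_u$ is $\tau(u)=\mu-w(x_u)=\int_{x_u}^\infty\bar G(x)\,dx$. Integrating (1) gives
$$(1-\eta(u))\frac{ux_u}{\alpha-1}\le\tau(u)\le(1+\eta(u))\frac{ux_u}{\alpha-1}.\tag{2}$$

### 2.2 Asymptotic lower bound for the exact model

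A policy is *uniformly fast convergent* on a model if $\mathbb E[\mathrm{Reg}(T)]=o(T^c)$ for all $c>0$ on every instance of the model. For the exact Pareto model, Lee et al. (2023, Lemma 1 and Theorems 2 and 4) showed that the best coefficient of $\log T$ among such policies is $\sum_{a\ne1}\Delta_a/\mathrm{KL}_{\inf}(a)$ when the optimal arm is unique. Here
$$\mathrm{KL}_{\inf}(a)=z-1-\log z,\qquad z=\frac{\mu_1}{\alpha_a(\mu_1-\kappa_a)}.$$
A Taylor expansion with arm $a$ fixed gives
$$\mathrm{KL}_{\inf}(a)\sim\frac{(\alpha_a-1)^4}{2\alpha_a^2\kappa_a^2}\,\Delta_a^2\qquad(\Delta_a\to0).\tag{3}$$

### 2.3 Effective variance

For $G\in\mathcal H_\eta$ and $u\in(0,1]$, define
$$v(u)=\begin{cases}\dfrac{2\kappa^2}{2-\alpha}\,u^{1-2/\alpha}&\alpha<2,\\[2mm] \kappa^2(1+\log(1/u))&\alpha=2,\\[1mm] \mathrm{Var}(X)&\alpha>2.\end{cases}$$
Since $\mathbb E[(X\wedge y)^2]=\int_0^y2x\bar G(x)\,dx$ and $\bar G(x)\sim(\kappa/x)^\alpha$, we have for each fixed $c>0$, as $u\to0$,
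$$V(cx_u)\sim c^{(2-\alpha)_+}v(u),\qquad \frac{2ux_u^2}{v(u)}\to(2-\alpha)_+.\tag{4}$$

Extend $\eta$ and $v$ to $u>1$ by their values at $1$. For $d>0$, define $u_d$ and $\psi(d)$ by
$$u_d\,\eta(u_d)^2=d,\qquad \psi(d)=\sqrt{2d\,v(u_d)}.$$
Because $uv(u)$ is increasing, $\psi$ is a continuous increasing bijection of $(0,\infty)$. Its inverse is denoted by $D$, and by $D_a$ when $G=G_a$. Equivalently,
$$D(\Delta)=\frac{\Delta^2}{2v(u)},\qquad\text{where } u \text{ solves }\ 2u\,\eta(u)^2v(u)=\Delta^2 .$$
This quantity will take the place of $\mathrm{KL}_{\inf}(a)$.

Monotonicity of $\eta$ gives $u_{d/M}\ge u_d/M$ for $M\ge1$. Hence
$$\limsup_{d\to0}\frac{\psi(d/M)}{\psi(d)}\le M^{-\min\{1/2,\,1-1/\alpha\}}.\tag{5}$$

### 2.4 Relation with moment models and tail estimation

Under a known bound on a moment of order $\gamma\in(1,2]$, the minimax regret is of order $K^{1-1/\gamma}T^{1/\gamma}$ (Bubeck et al., 2013; Wei and Srivastava, 2021). This rate cannot be attained in general when the moment parameters are unknown (Genalti et al., 2024). Under a visibility condition on the optimal arm, Do and Nguyen (2026) obtained regret of order $\Delta^{-1/(\alpha-1)}\log T$ for polynomial tails of unknown index $\alpha<2$, with a matching power of $\Delta$ in their lower bound. Our results give the rates between these and (3).

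The second-order Pareto condition comes from tail index estimation (Hall and Welsh, 1984; Carpentier and Kim, 2015). Carpentier and Valko (2014) used it for bandits whose objective is the largest reward, while ours is the cumulative reward. Peng (2001) estimated a heavy-tailed mean by combining the empirical distribution with a fitted Pareto tail, and our index is built on this idea. The estimation rate $n^{-\rho}$ is already suggested by his central limit theorem. The bandit problem also needs lower bounds, and finite-sample confidence bounds that hold for all shapes and scales.

## 3 Upper confidence bounds with tail extrapolation

We first define a confidence bound for a fixed sample size and then turn it into a policy.

### 3.1 Index computation

Take the first $n$ rewards of an arm and an integer confidence level $\ell\ge1$. Let $\hat w(y)$ and $\hat V(y)$ be the empirical mean and variance, both normalized by $n$, of these rewards clipped at $y$. Put
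$$\bar u=u_{\ell/n},\qquad s=8\eta(\bar u),\qquad m=\lfloor n\bar u/4\rfloor,\qquad p=2m/n.$$
Call $(n,\ell)$ *valid* if $\bar u\le1$ and $s\le1/6$. For a valid pair, let $q$ and $q'$ be the $2m$-th and $m$-th largest rewards, and set
$$\xi=\frac{\log_2(q'/q)}{1-3s},\qquad
U(n,\ell)=\hat w(q)+\sqrt{\frac{2\hat V(q)\,\ell}{n}}+\frac{3q\ell}{n}+e^{2s}pq\,\frac{\xi}{1-\xi}.\tag{6}$$
We set $U(n,\ell)=\infty$ if the pair is not valid, if $q=0$, or if $\xi\ge1$. In particular, $U(n,\ell)=\infty$ for $\ell>n$.

Let $\mathcal N_\ell=\{\lceil(1+1/\ell)^i\rceil:i=0,1,\dots\}$, and let $n_\ell(N)$ be its largest element not exceeding $N$. Then $N/(1+1/\ell)\le n_\ell(N)\le N$.

**Algorithm 1 (TE-UCB, tail-extrapolated UCB).** In each round $t$:

1. Give every unplayed arm the index $U_a(t)=\infty$.
2. For every other arm, put $N=N_a(t)$ and $\lambda=\log_+\frac{t}{KN}$. Call an integer $\ell\ge1$ *allowed* if $\ell\ge\lambda+\sqrt\lambda$, and set
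$$U_a(t)=\min_{\ell\text{ allowed}}U_a(n_\ell(N),\ell).$$
3. Play an arm with the largest index.

### 3.2 Interpretation of the index

The first three terms of (6) form the empirical Bernstein bound of Audibert et al. (2009) for the clipped reward. The last term bounds the removed mean through (2), with $\xi$ serving as an upper confidence bound on $1/\alpha$.

A tail probability $u$ is estimated with relative error about $\sqrt{\ell/(nu)}$, while the model gives it with relative error $\eta(u)$. The two errors are equal at $u=\bar u$. This level does not involve $\kappa$ or $\alpha$, which is why the policy does not need to know them.

The level $\lambda$ is that of MOSS and its anytime version (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). Rounding the sample size to $\mathcal N_\ell$ keeps the union bounds small and discards a vanishing fraction of the data when $\ell$ is large.

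## 4 Main results

In Theorems 1 and 2, $o(1)$ denotes a quantity that depends only on $\eta$, $G_a$ and $\Delta_a$, and tends to zero as $\Delta_a\to0$ with $G_a$ fixed. We begin with the lower bound.

**Theorem 1.** *Let $\eta$ be any tolerance, and let a policy be uniformly fast convergent on $\mathcal H_\eta$. On every instance of $\mathcal H_\eta$, each suboptimal arm $a$ whose distribution is exactly Pareto satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_a(T+1)]}{\log T}\ge\frac{1-o(1)}{D_a(\Delta_a)}.$$

By (3), the ratio of this bound to the bound for the exact model has the limit
$$\lim_{\Delta_a\to0}\frac{\mathrm{KL}_{\inf}(a)}{D_a(\Delta_a)}=\begin{cases}\infty&\alpha_a\le2,\\[1mm] \dfrac{(\alpha_a-1)^2}{\alpha_a(\alpha_a-2)}&\alpha_a>2.\end{cases}\tag{7}$$
The limit does not depend on $\eta$. Thus the regret of Lee et al. (2023) cannot be retained under any tolerance. The next theorem shows that Theorem 1 gives the right cost.

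**Theorem 2.** *On every instance of $\mathcal H_\eta$, TE-UCB has expected regret $O(\log T)$, and each suboptimal arm $a$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T+1)]}{\log T}\le\frac{c(\alpha_a)+o(1)}{D_a(\Delta_a)}.$$
*The finite constant $c(\alpha)$ depends only on $\alpha$. It equals $1$ for $\alpha\ge2$ and tends to $1$ as $\alpha\uparrow2$.*

The construction behind Theorem 1 also shows what happens to a policy that keeps the Pareto constant. This applies to the optimal Thompson sampling policies of Lee et al. (2023). Fan and Glynn (2021) found polynomial regret under misspecification for optimized policies in exponential families, also by a change of measure.

**Corollary 3.** *Suppose that a policy attains the bound of Section 2.2 on every two-armed Pareto instance with distinct means. For every $\eta$, $\alpha>1$ and $\delta>0$, there is a two-armed instance of $\mathcal H_\eta$, with both shapes equal to $\alpha$, on which*
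$$\mathbb E[\mathrm{Reg}(T)]\ge T^{\min\{1,(\alpha-1)^{-2}\}-\delta}\qquad\text{for all large }T.$$

We next turn to the worst case over $\mathcal H_\eta(\kappa_0,\alpha_0)$. For $u\le1$, define
$$S(u)=\kappa_0^2\cdot\begin{cases}u^{1-2/\alpha_0}&\alpha_0<2,\\ 1+\log(1/u)&\alpha_0=2,\\ 1&\alpha_0>2,\end{cases}$$
and put $S(u)=\kappa_0^2$ for $u>1$.

**Theorem 4.** *There are $c,C>0$, depending only on $\eta$ and $\alpha_0$, such that for all $T\ge K\ge2$,*
$$c\sqrt{KT\,S(u_{K/T})}\le\inf_{\text{policies}}\sup\mathbb E[\mathrm{Reg}(T)]\le\sup\mathbb E_{\text{TE-UCB}}[\mathrm{Reg}(T)]\le C\sqrt{KT\,S(u_{K/T})}.$$
*The suprema are over all instances of $\mathcal H_\eta(\kappa_0,\alpha_0)$. The infimum includes policies that know $\kappa_0$, $\alpha_0$ and $T$.*

For $\eta(u)=Lu^\beta$, the results read as follows, with $\rho=\frac{1+\beta-1/\alpha}{1+2\beta}$.

| Shape | Optimal coefficient of $\log T$ for a Pareto arm, $\Delta\to0$ | Minimax regret ($\alpha_0=\alpha$) |
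|---|---|---|
| $1<\alpha<2$ | $\Theta\big(\Delta^{-\frac{\alpha\beta+1}{\alpha\beta+\alpha-1}}\big)$ | $\Theta(K^\rho T^{1-\rho})$ |
| $\alpha=2$ | $\sim\dfrac{4\kappa^2}{1+2\beta}\cdot\dfrac{\log(1/\Delta)}{\Delta}$ | $\Theta\big(\sqrt{KT\log(eT/K)}\big)$ |
| $\alpha>2$ | $\sim 2\,\mathrm{Var}(X)/\Delta$ | $\Theta(\sqrt{KT})$ |

In the first row, the power of $\Delta$ moves from the moment value $-1/(\alpha-1)$ as $\beta\to0$ to the Pareto value $-1$ as $\beta\to\infty$. Even the tolerance $\eta(u)=e^{-1/u}$ leaves a coefficient of order $\Delta^{-1}\log^{2/\alpha-1}(1/\Delta)$ when $\alpha<2$.

## 5 Proofs of main results

In this section and the appendices, $c,C,C_1,C_2,d_0$ denote positive constants that depend only on $\eta$ and $\alpha_0$. The values of $c$ and $C$ may change between occurrences.

Put $\omega(d)=\sqrt{d\,S(u_d)}$, so that the rate in Theorem 4 is $T\omega(K/T)$. The function $S$ is nonincreasing and $uS(u)$ is increasing, so $\omega$ is an increasing bijection of $(0,\infty)$. With $\gamma=\min\{1/4,\,1-1/\alpha_0\}$, we have for all $M\ge1$
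$$S(u/M)\le CM^{1-2\gamma}S(u),\qquad\omega(Md)\le\sqrt M\,\omega(d),\qquad\omega(d/M)\le CM^{-\gamma}\omega(d).\tag{8}$$
The first inequality is immediate from the definition of $S$. The second uses $u_{Md}\ge u_d$, and the third uses $u_{d/M}\ge u_d/M$.

### 5.1 Lower bounds

All the lower bounds come from one family of alternatives.

**Lemma 5.** *Let $F=\mathrm{Pa}(\kappa,\alpha)$ with $\alpha>1$, and let $V$ be its clipped variance. There is $d_1>0$, depending only on $\alpha$ and $\eta$, such that for each $d\le d_1$ there are distributions $(H_\theta)_{\theta\in[0,1]}$ and a number $g>\sqrt{2dV(x_{u_d})}$ with the following properties.*

1. *$H_\theta\in\mathcal H_\eta$ has shape $\alpha$ and scale at most $2\kappa$.*
2. *The mean of $H_\theta$ exceeds the mean of $F$ by $\theta g$.*
3. *$\mathrm{KL}(F,H_1)\le d/(1-\eta(u_d))\le2d$.*

Since the shape is unchanged, the lower bounds remain true when the agent is told the shape of every arm.

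**Proof of Theorem 1.** Fix $M>1$ and apply Lemma 5 with $F=G_a$ and $d=MD_a(\Delta_a)$. By (4), $g\ge(1-o(1))\psi(d)$. Since $\psi(d/M)=\Delta_a$, (5) shows that $g>\Delta_a$ for small $\Delta_a$. Also $\mathrm{KL}(F,H_1)\le(M+o(1))D_a(\Delta_a)$.

Replace $G_a$ by $H_1$, and let $\mathbb E'$ denote expectation in the new instance. There, arm $a$ is better than every other arm by at least $g-\Delta_a$. Fact 12 for the event $\{N_a(T+1)>T/2\}$ and Markov's inequality give
$$\frac{2\,\mathbb E[N_a(T+1)]}{T}+\frac{2\,\mathbb E'[\mathrm{Reg}(T)]}{(g-\Delta_a)T}\ge\frac12\exp\big(-\mathbb E[N_a(T+1)]\,\mathrm{KL}(F,H_1)\big).\tag{9}$$
For every $\epsilon>0$, the left side is eventually at most $T^{-1+\epsilon}$. The lower limit in the theorem is therefore at least $1/\mathrm{KL}(F,H_1)$. Since $M>1$ was arbitrary, the claim follows. ∎

**Proof of Corollary 3.** Let arm 2 be $F=\mathrm{Pa}(1,\alpha)$, and let arm 1 be Pareto with shape $\alpha$ and mean larger by $\Delta$. Take $H_1$ as in the preceding proof and put $\zeta=\mathrm{KL}(F,H_1)/\mathrm{KL}_{\inf}(2)$. By (7), we can choose $M$ near $1$ and $\Delta$ small so that $\zeta<1$ and
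$$1-\zeta>1-\frac{\alpha(\alpha-2)_+}{(\alpha-1)^2}-\delta=\min\{1,(\alpha-1)^{-2}\}-\delta.$$
By the assumption on the policy, the right side of (9) is eventually at least $T^{-\zeta-\epsilon}$ for every $\epsilon>0$. The first term on the left is $O(\log T/T)$. Solving (9) for $\mathbb E'[\mathrm{Reg}(T)]$ proves the claim. ∎

**Proof of the lower bound in Theorem 4.** Apply Lemma 5 with $F=\mathrm{Pa}(\kappa_0/2,\alpha_0)$ and $d=c_0K/T$. By (4), we can take $c_0\le\min\{d_1,1/4\}$, depending only on $\eta$ and $\alpha_0$, so small that $V(x_{u_d})\ge cS(u_d)$. Then (8) gives $g\ge c\,\omega(K/T)$.

Give arm 1 the distribution $H_{1/2}$ and all other arms the distribution $F$. Some arm $a\ne1$ has $\mathbb E[N_a(T+1)]\le T/(K-1)$, and hence $\mathbb E[N_a(T+1)]\,\mathrm{KL}(F,H_1)\le4c_0\le1$. Form a second instance by giving this arm the distribution $H_1$.

The regret is at least $gT/4$ on $\{N_1(T+1)\le T/2\}$ in the first instance, and on the complement in the second. By Fact 12, the two expected regrets sum to at least $gT/(8e)$. ∎

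### 5.2 Upper bounds

The next three lemmas concern distributions in $\mathcal H_\eta(\kappa_0,\alpha_0)$. The first controls underestimation.

**Lemma 6.** *For all integers $n,\ell\ge1$ and all real $z\ge\ell$,*
$$\mathbb P[U(n,\ell)<\mu]\le7e^{-\ell},\qquad\mathbb P\big[U(n,\ell)<\mu-C\sqrt z\,\omega(1/n)\big]\le5e^{-z}.$$

The second controls overestimation. Its first part isolates the cost of extrapolation, which is negligible when $\alpha\ge2$.

**Lemma 7.** *There is $d_0\in(0,1]$ such that the following holds whenever $d=\ell/n\le d_0$. For a deterministic $y\le3x_{u_d}$, with probability at least $1-4e^{-\ell}$,*
$$U(n,\ell)\le\mu+\hat w(y)-w(y)+\sqrt{2d\hat V(y)}+B\sqrt{d\,u_d}\;x_{u_d},\tag{10}$$
*where $B$ depends only on $\alpha_0$. Moreover, $\mathbb P[U(n,\ell)>\mu+C_1\omega(d)]\le8e^{-\ell}$.*

The third transfers Lemma 6 to the index used by the policy.

**Lemma 8.** *Let $Z_t=(\mu_1-U_1(t))_+$. Then $\mathbb E[Z_t]\le C\omega(K/t)$, and $\sum_{t\ge1}\mathbb P[Z_t>\epsilon]<\infty$ for every $\epsilon>0$.*

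**Proof of Theorem 2.** We drop the subscript $a$ from quantities defined by $G_a$. Apply Lemma 7 to $G_a$ with $\kappa_0=\kappa$ and $\alpha_0=\min\{\alpha,3/2\}$, and define
$$W(d)=\sqrt{2dV(4x_{u_d})}+B\sqrt{d\,u_d}\;x_{u_d}.$$
We claim that
$$d<d_0\ \text{ and }\ W(d)<\Delta_a\quad\Longrightarrow\quad\limsup_{T\to\infty}\frac{\mathbb E[N_a(T+1)]}{\log T}\le\frac1d.\tag{11}$$

Fix such a $d$ and let $\epsilon=(\Delta_a-W(d))/2$. For $N\ge1$, put $\ell_N=\lceil Nd\rceil$ and $n_N=n_{\ell_N}(N)$. Then $\ell_N/n_N\to d$. For large $N$, the point $y$ that Lemma 7 gives for $(n_N,\ell_N)$ is at most $4x_{u_d}$, so $\hat V(y)\le\hat V(4x_{u_d})$ by the monotonicity noted in Appendix B.

Rewards clipped at these levels are bounded uniformly in $N$. By Hoeffding's inequality, $\hat w(y)-w(y)$ and $\hat V(4x_{u_d})-V(4x_{u_d})$ exceed any fixed positive number only with probability exponentially small in $N$. Since $\mu_1-\epsilon=\mu_a+W(d)+\epsilon$, (10) yields
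$$\sum_{N\ge1}\mathbb P[U_a(n_N,\ell_N)\ge\mu_1-\epsilon]<\infty.$$

If $Nd\ge\log T+\sqrt{\log T}$, then $\ell_N$ is allowed in every round $t\le T$ with $N_a(t)=N$. Playing arm $a$ in such a round requires either $Z_t>\epsilon$ or $U_a(n_N,\ell_N)\ge\mu_1-\epsilon$. Each value of $N$ occurs in at most one play of arm $a$. Together with Lemma 8, applied with the parameters of arm 1, this gives
$$\mathbb E[N_a(T+1)]\le\frac{\log T+\sqrt{\log T}}{d}+O(1),$$
which proves (11).

By (4), as $d\to0$,
$$\frac{W(d)}{\psi(d)}\to A:=2^{(2-\alpha)_+}+\frac B2\sqrt{(2-\alpha)_+}.$$
In particular $W(d)\to0$, so (11) gives logarithmic regret on every instance. Now let $c(\alpha)=A^{1/\min\{1/2,\,1-1/\alpha\}}$ and fix $M>c(\alpha)$. By (5), $d=D_a(\Delta_a)/M$ satisfies the hypotheses of (11) for small $\Delta_a$. This proves the stated bound. Finally, $A=1$ for $\alpha\ge2$, and $A\to1$ as $\alpha\uparrow2$ because $B$ is the same for all $\alpha\ge3/2$. ∎

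**Proof of the upper bound in Theorem 4.** For each suboptimal arm, define $d_a$ by $C_2\,\omega(d_a)=\Delta_a$. We take $C_2\ge4C_1$ so large that $4d_a\le d_0$ on every instance. This is possible because $\Delta_a\le C\kappa_0$ by (2), while $\omega(d)\ge\kappa_0\sqrt d$.

Let $P_a$ count the rounds $t\le T$ with $j(t)=a$ and $U_a(t)>\mu_a+\Delta_a/2$. If $j(t)=a$ and $\Delta_a>2Z_t$, then $U_a(t)\ge\mu_1-Z_t>\mu_a+\Delta_a/2$. Therefore
$$\mathrm{Reg}(T)\le2\sum_{t\le T}Z_t+C_2T\omega(K/T)+\sum_{a:\,d_a>K/T}\Delta_aP_a.\tag{12}$$
By Lemma 8 and (8), $\mathbb E[Z_t]\le C\sqrt{T/t}\,\omega(K/T)$. The first sum thus has expectation at most $CT\omega(K/T)$.

Consider an arm with $M:=Td_a/K>1$, and let $N_0=(1+2\log M)/d_a$. For $N\ge N_0$ and $t\le T$, we have $\lambda\le\log M$, and so $\lambda+\sqrt\lambda\le1+2\log M\le Nd_a$. Hence $\ell=\lceil Nd_a\rceil$ is allowed.

This level satisfies $\ell/n_\ell(N)\le4d_a$, and $C_1\omega(4d_a)\le2C_1\omega(d_a)\le\Delta_a/2$. By Lemma 7,
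$$\mathbb E[P_a]\le N_0+1+\sum_{N\ge1}8e^{-Nd_a}\le\frac{C(1+\log M)}{d_a}.$$
Since $\Delta_a\le C_2\sqrt M\,\omega(K/T)$ and $1/d_a=T/(KM)$,
$$\Delta_a\mathbb E[P_a]\le C\,\frac{1+\log M}{\sqrt M}\cdot\frac TK\,\omega(K/T)\le C\,\frac TK\,\omega(K/T).$$
Summing over the arms in (12) completes the proof. ∎

## 6 Conclusion

The regret of Pareto bandits depends on the exactness of the Pareto tail. Under any positive tolerance, the parametric variance is replaced by the variance of a clipped reward, even on instances that are exactly Pareto. When the variance is infinite, this changes the order of the regret in the gap. A single policy attains the resulting problem-dependent and minimax rates without knowing the shapes or scales.

The policy does need the tolerance. Our problem-dependent constants are sharp in the small-gap limit for $\alpha\ge2$, and we have not determined the exact constant for $\alpha<2$.

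## A Proof of Lemma 5

We use the linear tilt familiar from semiparametric lower bounds, applied to the clipped reward. Write $u=u_d$ and $V=V(x_u)$, and set
$$\phi(x)=\sqrt{\frac{2d}{V}}\,\big(x\wedge x_u-w(x_u)\big),\qquad H_\theta(dx)=(1+\theta\phi(x))\,F(dx).$$
Under $F$, the function $\phi$ has mean $0$ and second moment $2d$. Since $d=u\eta(u)^2$,
$$|\phi|\le x_u\sqrt{2d/V}=\eta(u)\sqrt{2ux_u^2/V}.$$
By (4), $2ux_u^2/V\to(2-\alpha)_+<1$, and this ratio does not depend on $\kappa$. We can therefore choose $d_1$ so that $u<1$ and $|\phi|\le\eta(u)\le1/2$ for $d\le d_1$. In particular, each $H_\theta$ is a probability distribution.

*Membership.* Let $b=1+\theta\phi(x_u)\in[1,1+\eta(u)]$. The function $\phi$ is nondecreasing, has mean zero, and is constant beyond $x_u$. Hence
$$\bar H_\theta(x)/\bar F(x)=1+\theta\,\mathbb E_F[\phi(X)\mid X>x]$$
lies in $[1,b]$, and equals $b$ for $x\ge x_u$.

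We check (1) with shape $\alpha$ and scale $b^{1/\alpha}\kappa\le2\kappa$. For these parameters, the point of tail probability $u'$ is $x_{u'/b}$, and $\bar H_\theta(x_{u'/b})\in[u'/b,u']$. If $u'\le bu$, this value equals $u'$. Otherwise its relative error is at most $1-1/b\le\eta(u)\le\eta(u')$.

*Mean.* The mean increases by $\theta g$, where $g=\mathbb E_F[X\phi(X)]$. Writing $X=X\wedge x_u+(X-x_u)_+$ gives
$$g=\sqrt{2dV}+\phi(x_u)\tau(u)>\sqrt{2dV}.$$

*Divergence.* For $|z|<1$, we have $-\log(1+z)\le-z+\frac{z^2}{2(1-|z|)}$. Thus
$$\mathrm{KL}(F,H_1)=\mathbb E_F[-\log(1+\phi(X))]\le\frac{d}{1-\eta(u)}.\qquad∎$$

## B Proofs of lemmas for the upper bounds

Let $G\in\mathcal H_\eta(\kappa_0,\alpha_0)$. For $x\ge\kappa_0$, (1) gives $\bar G(x)\le(1+\eta(1))(\kappa_0/x)^{\alpha_0}$. Also $x_u\le\kappa_0u^{-1/\alpha_0}$. Hence, for $u\le1$,
$$\mu\le C\kappa_0,\qquad ux_u^2\le S(u),\qquad\mathbb E[(X\wedge x_u)^2]\le CS(u).\tag{13}$$
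Both $\hat w(y)$ and $\hat V(y)=\frac1{2n^2}\sum_{i,j}(X_i\wedge y-X_j\wedge y)^2$ are nondecreasing in $y$.

For a valid pair, $n\bar u=64\ell/s^2\ge2304$. It follows that
$$m\ge\frac{n\bar u}5=\frac{64\ell}{5s^2},\qquad\frac{2\bar u}5\le p\le\frac{\bar u}2.$$
We first locate the two order statistics used by the index.

**Lemma 9.** *Let $(n,\ell)$ be valid and let $s\le r\le1/6$. There is an event $\mathcal Q(r)$ of probability at least $1-4e^{-\ell r^2/s^2}$ on which*
$$x_{e^rp}<q\le x_{e^{-r}p},\qquad|\alpha\log_2(q'/q)-1|\le3r.$$

**Proof.** Let $i\in\{m,2m\}$. Both levels $e^{\pm r}i/n$ are at most $\bar u$, so the tolerance there is at most $s/8\le r/8$. The number of rewards above $x_{e^ri/n}$ is binomial with mean at least $ie^r(1-r/8)\ge ie^{r/2}$. The number above $x_{e^{-r}i/n}$ is binomial with mean at most $ie^{-r}(1+r/8)\le ie^{-r/2}$.

By Fact 10, the $i$-th largest reward lies in $(x_{e^ri/n},x_{e^{-r}i/n}]$ except with probability at most $2e^{-ir^2/12}\le2e^{-\ell r^2/s^2}$. Let $\mathcal Q(r)$ be the event that this holds for both values of $i$. On it, $(q'/q)^\alpha\in[2e^{-2r},2e^{2r}]$, and $2/\log2\le3$. ∎

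### B.1 Proof of Lemma 6

We may assume that the pair is valid, and we need only consider outcomes with $U=U(n,\ell)<\infty$.

*First inequality.* Let $y=x_{e^sp}$. On $\mathcal Q(s)$ we have $q>y$ and $\xi\ge1/\alpha$. By (2),
$$\tau(e^sp)\le\frac{(1+s/8)e^spy}{\alpha-1}\le e^{2s}pq\,\frac{\xi}{1-\xi}.$$
Apply Fact 11(a) at the deterministic level $y$. On $\mathcal Q(s)$, outside a further event of probability at most $3e^{-\ell}$, monotonicity shows that $w(y)$ is at most the sum of the first three terms of (6). Since $\mu=w(y)+\tau(e^sp)$, the first inequality follows.

*Second inequality.* Put
$$r=s\sqrt{z/\ell}=8\sqrt{\frac{z}{n\bar u}},\qquad h=\sqrt{\frac{zS(\bar u)}{n}}.$$
Since $\bar u\ge u_{1/n}$, we have $h\le\sqrt z\,\omega(1/n)$. It suffices to show that $U\ge\mu-Ch$ with probability at least $1-5e^{-z}$.

**Case 1: $r\le1/6$.** Let $y=x_{e^rp}$. The event $\mathcal Q(r)$ has probability at least $1-4e^{-z}$. On it, $q>y$ and
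$$\frac{\xi}{1-\xi}\ge\frac{1-3r}{\alpha-1+3r}\ge\frac1{\alpha-1}-Cr.$$
By (2), $\tau(e^rp)\le py\big(\frac1{\alpha-1}+Cr\big)$. Hence
$$U\ge\hat w(y)+\tau(e^rp)-Crpy.$$
By (13), $py\le px_p\le\sqrt{pS(p)}\le\sqrt{\bar uS(\bar u)}$, so $rpy\le8h$. By (13) and (8), $\mathbb E[(X\wedge y)^2]\le CS(\bar u)$. Fact 11(b) therefore gives $\hat w(y)\ge w(y)-Ch$ with probability at least $1-e^{-z}$. These bounds prove the claim in this case.

**Case 2: $r>1/6$.** Here $u':=2304z/n$ exceeds $\bar u$. Fix $u_0\le1$, depending only on $\eta$, with $\eta(u_0)\le1/4$.

If $u'>u_0$, then $\mu\le C\kappa_0\le Ch$, and the claim follows from $U\ge0$.

If $u'\le u_0$, the number of rewards above $x_{u'}$ has mean at least $3nu'/4$, whereas $2m\le nu'/2$. By Fact 10, $q>x_{u'}$ except with probability at most $e^{-nu'/24}\le e^{-z}$. Since $S(u')\le S(\bar u)$, Fact 11(b) and (13) then give, with probability at least $1-2e^{-z}$,
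$$U\ge\hat w(x_{u'})\ge\mu-\tau(u')-Ch.$$
Finally, $\tau(u')\le Cu'x_{u'}\le C\sqrt{u'S(u')}\le Ch$. ∎

### B.2 Proof of Lemma 7

As $d\to0$, both $\bar u=u_d$ and $s$ tend to zero. Choose $d_0$ so that, for $d\le d_0$, the pair is valid and $\frac{1+3s}{1-3s}\le\frac{1+\alpha_0}{2}$. Let $y=x_{e^{-s}p}$. Since $e^{-s}p\ge\bar u/3$, we have $y\le3x_{\bar u}$.

On $\mathcal Q(s)$ we have $q\le y$ and $\alpha\xi\le\frac{1+3s}{1-3s}$. Thus $\xi<1$. With constants $B',B''$ depending only on $\alpha_0$, (2) gives
$$e^{2s}pq\,\frac{\xi}{1-\xi}\le\frac{(1+B's)\,py}{\alpha-1}\le\tau(e^{-s}p)+B''spy.$$
Moreover,
$$spy\le3s\bar u\,x_{\bar u}=24\sqrt{d\bar u}\;x_{\bar u},\qquad3qd\le9\sqrt{d\bar u}\;x_{\bar u},$$
where the second bound uses $d\le\bar u$. Substitute these bounds into (6). Monotonicity of $\hat w$ and $\hat V$, together with $\tau(e^{-s}p)=\mu-w(y)$, gives (10).

For the last assertion, (13) and (8) give $\mathbb E[(X\wedge y)^2]\le CS(\bar u)$ and $dy^2\le9\bar ux_{\bar u}^2\le9S(\bar u)$. Apply Fact 11(c) to $(X\wedge y)^2$ and Fact 11(a) to $X\wedge y$. With probability at least $1-4e^{-\ell}$,
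$$\hat V(y)\le CS(\bar u),\qquad\hat w(y)-w(y)\le\sqrt{2d\hat V(y)}+3dy\le C\omega(d).$$
Also $\sqrt{d\bar u}\,x_{\bar u}\le\omega(d)$ by (13). Combining these bounds with (10) finishes the proof. ∎

### B.3 Proof of Lemma 8

Integrating the two bounds of Lemma 6 gives
$$\mathbb E[(\mu_1-U_1(n,\ell))_+]\le C\sqrt\ell\,e^{-\ell}\,\omega(1/n).$$
If $\ell$ is allowed in round $t$ at count $N$, then $n_\ell(N)\ge N/2\ge b_\ell:=te^{-\ell}/(2K)$. Each interval $[b,2b)$ contains at most $2\ell+1$ elements of $\mathcal N_\ell$. By (8),
$$\sum_{n\in\mathcal N_\ell,\;n\ge b_\ell}\omega(1/n)\le(2\ell+1)\sum_{i\ge0}\omega\Big(\frac1{2^ib_\ell}\Big)\le C\ell\,\omega(1/b_\ell)\le C\ell\,e^{\ell/2}\omega(K/t).$$
Now bound $Z_t$ by the sum of $(\mu_1-U_1(n,\ell))_+$ over all these pairs. This gives
$$\mathbb E[Z_t]\le C\omega(K/t)\sum_{\ell\ge1}\ell^{3/2}e^{-\ell/2}\le C\omega(K/t).$$

For the second assertion, (8) gives $\omega(1/n)\le Cn^{-\gamma}\omega(1)$. By Lemma 6, there is $c_\epsilon>0$, independent of $n$ and $\ell$, such that
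$$\mathbb P[U_1(n,\ell)<\mu_1-\epsilon]\le7\exp\big(-\max\{\ell,\,c_\epsilon n^{2\gamma}\}\big).$$
In round $t$, only pairs $(N,\ell)$ with $\ell\le N\le t$ can give a finite index. Put $L_t=(\log t)^{1/\gamma}$, and take $t$ large.

- The pairs with $N\ge L_t$ contribute at most $7t^2\exp(-c_\epsilon2^{-2\gamma}\log^2t)$ to $\mathbb P[Z_t>\epsilon]$.
- There are at most $L_t^2$ pairs with $N<L_t$. If such a pair is allowed, then $\lambda\ge\frac12\log t$, and so $e^{-\ell}\le\frac{KL_t}{t}\exp\big(-\sqrt{(\log t)/2}\big)$.

Both contributions are summable in $t$. ∎

## C Known results

**Fact 10 (Chernoff bounds).** Let $Y$ be binomial with mean $\nu$, let $i>0$, and let $0<x\le1$.

- If $\nu\ge ie^{x}$, then $\mathbb P[Y\le i]\le e^{-ix^2/3}$.
- If $\nu\le ie^{-x}$, then $\mathbb P[Y\ge i]\le e^{-ix^2/3}$.
- In all cases, $\mathbb P[Y\le2\nu/3]\le e^{-\nu/18}$.

The first two follow from the usual bound $e^{i-\nu}(\nu/i)^i$ and the inequality $e^y-1-y\ge y^2/3$ for $|y|\le1$.

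**Fact 11.** Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,b]$, with empirical mean $\bar Y$ and empirical variance $\hat V=\frac1n\sum_i(Y_i-\bar Y)^2$. Let $z>0$.

(a) With probability at least $1-3e^{-z}$, $|\bar Y-\mathbb EY_1|\le\sqrt{2\hat Vz/n}+3bz/n$ (Audibert et al., 2009, Theorem 1).

(b) With probability at least $1-e^{-z}$, $\bar Y\ge\mathbb EY_1-\sqrt{2z\,\mathbb E[Y_1^2]/n}$ (Maurer, 2003).

(c) With probability at least $1-e^{-z}$, $\bar Y\le2\,\mathbb EY_1+bz/n$. This follows from Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and $\mathbb E[Y_1^2]\le b\,\mathbb EY_1$.

**Fact 12 (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).** Suppose that two instances differ only in arm $a$, whose distributions are $F$ and $H$. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of the first $T$ rounds under the same policy. Then every event $\mathcal E$ satisfies
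$$\mathbb P[\mathcal E]+\mathbb P'[\mathcal E^c]\ge\frac12\exp\big(-\mathbb E[N_a(T+1)]\,\mathrm{KL}(F,H)\big).$$
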